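# A probabilistic analysis of dominance for split and type 1 triangle cuts in mixed-integer programs with many rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a cut derived from one or two rows of a mixed-integer program is dominated by some valid inequality for all $m$ rows. The program has $m$ free integer variables, a uniformly random fractional point, and $k$ nonnegative continuous variables with independent, uniformly random ray directions. For $m\ge3$, a Gomory cut is dominated with probability of order $\min\{1,m^{3/2}/k\}$, and a type 1 triangle cut with probability of order $\min\{1,m^2/k\}$. For a fixed maximal integer-free polytope in $q$ rows and a fixed fractional point in these rows, being undominated has a sharp threshold of order $m^{1+q/2}$ as $m\to\infty$. Above its threshold, the Gomory cut defines a facet with high probability.

## 1 Introduction

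We consider the mixed-integer program (MIP) with $m$ rows

$$x=f+\sum_{j=1}^k r^jy_j,\qquad x\in\mathbb Z^m,\ y_j\ge 0. \tag{1}$$

Cuts for (1) are usually derived from a small number $q$ of rows. Put $d=m-q$, and write each vector of $\mathbb R^m$ as $x=(x',x'')\in\mathbb R^q\times\mathbb R^d$. Let $L\subset\mathbb R^q$ be an integer-free polytope, i.e. $\operatorname{int}(L)\cap\mathbb Z^q=\emptyset$, with $f'\in\operatorname{int}(L)$. It gives the intersection cut (Balas [1])

$$C_L:\quad\sum_{j=1}^k a_jy_j\ge1,\qquad a_j=\psi_L\big((r^j)'\big), \tag{2}$$

where $\psi_L$ is the gauge of $L-f'$. Two sets are of particular interest:

- the split $S=[0,1]$, for which $q=1$ and $C_S$ is the Gomory cut;
- the type 1 triangle $T=\operatorname{conv}\{(0,0),(2,0),(0,2)\}$, for which $q=2$.

He, Ahmed and Nemhauser [10] compared $C_S$ and $C_T$ on random instances with $m=2$. They found that the split cut dominates the triangle cut more often than the reverse, and that both events are rare once there are several rays. Basu, Cornuéjols and Molinaro [2] analyzed the split and triangle closures of random instances. Del Pia, Wagner and Weismantel [7] estimated the gain from adding one non-split cut to the two-row split closure. Cornuéjols and Margot [6] studied which two-row cuts define facets of the two-row hull. To our knowledge, it has not been determined when such a cut remains undominated, or remains a facet, after the discarded rows are restored.

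We therefore pose the following question. In the model of [10], extended to $m$ rows, how likely is it that $C_S$ or $C_T$ is dominated by *any* valid inequality for (1)? The two cuts turn out to behave differently:

- For fixed $L$ and $f'$, with $L$ maximal integer-free, the cut $C_L$ passes from dominated to undominated at a sharp threshold $k=\Theta(m^{1+q/2})$ (Theorem 3). Above its threshold, $C_S$ is facet-defining.
- When $m^{3/2}\ll k\ll m^2$, the cut $C_S$ is thus a facet with high probability. In the same range, the right-hand side of every two-row cut from a polygon of bounded diameter can be raised from 1 to order $m/\sqrt k$ (Theorem 2).
- For random $f$ and $m\ge3$, the cuts $C_S$ and $C_T$ are dominated with probabilities of order $\min\{1,m^{3/2}/k\}$ and $\min\{1,m^2/k\}$ (Theorem 4). For $m=2$ and $k\to\infty$, these probabilities are asymptotic to $2\pi/(3k)$ and $10\pi/(3k)$ (Theorem 6).

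We determine the order and the sharpness of the thresholds, but not their leading constants. The dominating inequalities are only shown to exist.

The problem reduces to finding integer points in the convex hull of heavy-tailed random points. Chandrasekaran and Vempala [5] studied a related question for polytopes defined by random inequalities. Our two basic estimates adapt known tools: a bound on the inradius of a Gaussian polytope (cf. Gluskin [9]) and Maurey's empirical method [12, 4]. Proving that a threshold is sharp without locating it exactly is in the spirit of Friedgut [8], although our argument is different.

## 2 Setup

This section describes the random instances and translates dominance into a geometric condition.

**The input model:** The point $f$ is uniform in $(0,1)^m$, the directions of $r^1,\dots,r^k$ are uniform on the unit sphere, and all are independent. For $m=2$ this is the model of [10]. None of the properties below depends on the lengths of the rays, so we take each $r^j$ to be a standard Gaussian vector.

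**Definition 1.** *A valid inequality $\sum_j a_jy_j\ge1$ is **dominated** if there is a valid inequality $\sum_j b_jy_j\ge1$ with $b\le a$ and $b\ne a$. A solution of (1) is **tight** if $\sum_j a_jy_j=1$. The inequality is **facet-defining** if the vectors $y$ of its tight solutions span $\mathbb R^k$.*

A dominated inequality is not facet-defining, since $y_j=0$ in every tight solution whenever $b_j<a_j$.

**Definition 2.** *The **slack factor** $\tau(C_L)\in[1,\infty]$ is the infimum of $\sum_j a_jy_j$ over the solutions of (1).*

Thus $\tau(C_L)$ is the largest right-hand side for which (2) stays valid.

Almost surely every $a_j$ is positive. Put

$$p^j=f'+(r^j)'/a_j\in\partial L,\qquad w^j=(r^j)''/a_j,\qquad\lambda_j=a_jy_j .$$

We say that ray $j$ *hits* $p^j$. The cut reads $\sum_j\lambda_j\ge1$, and a tight solution satisfies $x=\sum_j\lambda_j(p^j,f''+w^j)$. For a facet $F$ of $L$, let

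$$J_F=\{j:p^j\in F\},\qquad \Pi_F=\operatorname{conv}\{(p^j,f''+w^j):j\in J_F\}.$$

The interior of $\Pi_F$ is taken in $\operatorname{aff}(F)\times\mathbb R^d$. A tight solution with $x'\in\operatorname{relint}(F)$ is supported on $J_F$ and has $x\in\Pi_F$.

Let $z$ be an integer point of $\operatorname{relint}(F)$, and put $V(z)=\{w:(z,f''+w)\in\Pi_F\}$. We call $z$ **missed** if $f''+V(z)$ contains no integer point. We call $z$ **covered** if $(z,\zeta)\in\operatorname{int}(\Pi_F)$ for $d+1$ affinely independent points $\zeta\in\mathbb Z^d$.

**Lemma 1.** *Suppose that all $a_j$ are positive.*

*(a) If a ray hits $\operatorname{relint}(F)$ and every integer point of $\operatorname{relint}(F)$ is missed, then $C_L$ is dominated.*

*(b) If every nonempty $\Pi_F$ has an integer point in its interior, then $C_L$ is undominated.*

*(c) Suppose that every integer point of $L$ lies in the relative interior of a facet and is covered. Then the tight solutions of (1) span the same subspace of $y$-space as those of its first $q$ rows. If $q=1$, then $C_L$ is facet-defining.*

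*Proof.* (a) Let ray $j$ hit $\operatorname{relint}(F)$. Then $\lambda_j=0$ in every tight solution. The solutions with $\sum_i\lambda_i\le2$ form finitely many polytopes, and each vertex of these has $\lambda_j=0$ or $\sum_i\lambda_i>1$. So $\sum_i\lambda_i-\eta\lambda_j\ge1$ holds on them for some $\eta\in(0,1/2]$. It also holds when $\sum_i\lambda_i>2$.

(b) An interior point of $\Pi_F$ is a convex combination of its generating points with all weights positive. Hence each $y_j$ is positive in some tight solution, and no coefficient can be lowered.

(c) Let $(z,f''+w)$ be an interior point of $\Pi_F$. One of its representations is strictly positive, so its representations span

$$\Big\{\lambda\in\mathbb R^{J_F}:\sum_j\lambda_j(p^j,w^j,1)\in\mathbb R\,(z,w,1)\Big\}.$$

Summing these spaces over $d+1$ affinely independent $w$ gives $\{\lambda\in\mathbb R^{J_F}:\sum_j\lambda_j(p^j,1)\in\mathbb R\,(z,1)\}$. This space contains every tight solution of the first $q$ rows with $x'=z$. The reverse inclusion of spans is trivial. For $q=1$ we have $p^j=z$ for all $j\in J_F$, so the space is $\mathbb R^{J_F}$. □

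The cut $C_T$ is almost surely not facet-defining. Indeed, if an edge $F$ with midpoint $z$ is hit, then all tight solutions satisfy the nontrivial equation $\sum_{j\in J_F}\lambda_j(p^j-z)=0$. For $C_T$, dominance is therefore the relevant criterion.

## 3 Conditional Probabilities with respect to $f'$

In this section we condition on $f'$, so $f''$ and the rays remain random. We write w.h.p. for "with probability tending to 1 as $m\to\infty$ with $q$ fixed". The letters $c,C$ denote positive constants whose values may change. The ball of radius $R$ about the origin is $B(R)$.

### 3.1 Slack factor comparison

The quantities $a_j,p^j,w^j$ make sense for any convex body $L$ with $f'$ in its interior, integer-free or not. For a Borel set $E\subseteq\partial L$, let $v(E)$ be the $q$-dimensional volume of the union of the segments from $f'$ to $E$. Also let

$$H(E)=\operatorname{conv}\big(\{0\}\cup\{w^j:p^j\in E\}\big).$$

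The event $\{p^j\in E,\ a_j\le s\}$ says that $(r^j)'$ lies in a set of volume $v(E)s^q$. Hence

$$\Pr[p^j\in E,\ a_j\le s]\le v(E)s^q\quad(s>0),\qquad \Pr[p^j\in E,\ a_j\le s]\ge c\,v(E)s^q\quad(0<s\le1). \tag{3}$$

Here $c$ depends only on $q$ and an upper bound on $\operatorname{diam}L$. The vector $(r^j)''$ is independent of $(p^j,a_j)$, and $\mathrm E\|(r^j)''\|^q\le Cd^{q/2}$. Therefore

$$\Pr[p^j\in E,\ \|w^j\|\ge M]\le C\,v(E)\,d^{q/2}M^{-q}. \tag{4}$$

The exponent $q$ in (3) is what separates splits from triangles. We need two technical lemmas, both for $d\ge1$ and an arbitrary convex body $L$.

**Lemma 2.** *If $R\ge1$ and $k\,v(E)\ge CdR^q$, then $H(E)\supseteq B(R)$ with probability at least $1-2\exp(-c\,k\,v(E)/R^q)$. The constants depend only on $q$ and an upper bound on $\operatorname{diam}L$.*

*Proof.* See Appendix A. □

**Lemma 3.** *There is $c=c(q)>0$ such that, if $t>0$ and $k\,v(E)\,t^q\le c\,d^{1+q/2}$, then*

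$$\Pr\big[\operatorname{dist}(f''+tH(E),\mathbb Z^d)\le c\sqrt d\,\big]\le10^{-d}.$$

*Proof.* See Appendix B. □

Now let $L$ be a polytope with facet $F$. We say that convex sets $E_1,\dots,E_n\subseteq F$ *surround* $Z\subseteq F$ if, for every choice of $p_i\in E_i$, the set $Z$ lies in the interior of $\operatorname{conv}\{p_1,\dots,p_n\}$ relative to $\operatorname{aff}(F)$. We use two examples.

- The two open halves of an edge surround its midpoint.
- For $z\in\operatorname{relint}(F)$ and $0<\eta<1$, small neighborhoods in $F$ of the vertices of $F$ surround $F_\eta=z+(1-\eta)(F-z)$. For $q=1$ this just means $E_1=F$.

**Lemma 4.** *Suppose that $E_1,\dots,E_n$ surround $Z$, and that $H(E_i)\supseteq B(R)$ for all $i$, where $R>0$. Then $Z\times(f''+B(R))\subseteq\Pi_F$. Moreover, an integer point $z\in Z$ is covered if $f''+V(z)$ contains a ball of radius 2 about an integer point. This last condition holds when $R\ge3\sqrt d$.*

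*Proof.* By comparing support functions, $\operatorname{conv}\{w^j:p^j\in E_i\}$ also contains $B(R)$. So for each $w\in B(R)$ and each $i$, there is $p_i\in E_i$ with $(p_i,f''+w)\in\Pi_F$. This gives the inclusion.

It also shows that $z$ is interior to the projection of $\Pi_F$ onto $\operatorname{aff}(F)$. Hence $(z,f''+w)\in\operatorname{int}(\Pi_F)$ for every $w\in\operatorname{int}V(z)$ [13, Theorem 6.8]. A ball of radius 2 about $\zeta$ has $\zeta,\zeta+e^1,\dots,\zeta+e^d$ in its interior. Finally, $f''$ is within $\sqrt d/2$ of an integer point, and $\sqrt d/2+2\le3\sqrt d$. □

We can now estimate the slack factor.

**Theorem 1.** *Fix an integer-free polytope $L$ and $f'\in\operatorname{int}(L)$. There are $c,C>0$ such that, for $k\ge Cm$, w.h.p.*

$$c\,t\le\tau(C_L)\le C\,t,\qquad\text{where}\quad t=\max\Big\{1,\big(m^{1+q/2}/k\big)^{1/q}\Big\}.$$

*Proof.* A solution with $\sum_j\lambda_j\le s$ has $x''\in f''+sH(\partial L)$. So the lower bound follows from Lemma 3 and $\tau(C_L)\ge1$.

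For the upper bound, choose a set $F_\eta$ in each facet $F$, with $\eta$ so small that their convex hull contains $f'+B(\rho)$ for some $\rho>0$. Apply Lemmas 2 and 4 with $R=c(k/d)^{1/q}\ge1$. Then w.h.p. the convex hull of the vectors $(p^j-f',w^j)$ contains $B(\rho)\times B(R)$. After scaling by $\max\{\sqrt q/\rho,\sqrt d/R\}$, it contains a point of $\mathbb Z^m-f$. □

At $k=m^{3/2}$, for example, the slack factor of $C_S$ is bounded while that of $C_T$ has order $m^{1/4}$.

The next theorem allows the polygon to be chosen after the instance is seen. Its probabilities hold both for fixed $f'$ in part (b) and for random $f$ in either part.

**Theorem 2.** *Let $m\ge3$. There are absolute constants $c,C>0$ with the following properties.*

*(a) With probability at least $1-\binom m2 10^{2-m}$, every intersection cut from any two rows and any integer-free polygon $L$ satisfies*

$$\tau(C_L)\ge \frac{c\,m}{\sqrt k\,\operatorname{diam}L}.$$

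*(b) Let $\alpha,\rho\in(0,1)$ and $k\ge Cm^2/(\alpha\rho^2)$. With probability at least $1-Ce^{-m}/\alpha$, the following holds for every integer-free polygon $L\supseteq f'+B(\rho)$ whose integer points, seen from $f'$, make angles greater than $\alpha$ with its vertices. If $C_L$ is facet-defining for the first two rows, then it is facet-defining for (1).*

*Proof.* (a) Fix two rows and apply Lemma 3 to the unit disc about $f'$. With probability at least $1-10^{2-m}$, every solution has $\sum_j\|(r^j)'\|y_j\ge cm/\sqrt k$. Now use $\psi_L(r)\ge\|r\|/\operatorname{diam}L$ and take a union bound over the pairs of rows.

(b) Divide the boundary of the disc $f'+B(\rho)$ into $\lceil4\pi/\alpha\rceil$ equal arcs. Apply Lemma 2 to this disc and each arc, with $R=3\sqrt d$. All applications succeed with the stated probability.

Replacing the disc by $L$ multiplies each $w^j$ by a factor at least 1, which preserves the inclusions. Let $z$ be an integer point of $L$. Each of the two parts into which $z$ divides its edge subtends a whole arc. So $z$ is covered by Lemma 4, and Lemma 1(c) applies. □

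### 3.2 The threshold for dominance

Let $L$ be a maximal integer-free polytope. Each of its facets has an integer point in its relative interior (Lovász [11]). A *configuration* consists of $L$, $f'$, a facet $F$ and such a point $z$. We find the number of rays at which $z$ passes from missed to covered. Constants in this subsection may depend on the configurations involved.

We first replace $V(z)$ by a set that changes little when a ray is deleted. With $k$ rays, let

$$W_k=\Big\{w:(z,w)\in\operatorname{conv}\big(\{(p^j,w^j):j\in J_F\}\cup(F\times\{0\})\big)\Big\}.$$

Then $0\in W_k$ and $V(z)\subseteq W_k\subseteq H(F)$, and $W_k$ grows as rays are added. If a set $I$ of rays is deleted and the rest define $W'$, then

$$W_k\subseteq W'+\operatorname{conv}\big(\{0\}\cup\{w^j:j\in I\cap J_F\}\big). \tag{5}$$

To see this, replace each deleted point $(p^j,w^j)$ by $(p^j,0)$.

For a nonempty compact set $W\subset\mathbb R^d$, put

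$$D(W)=\operatorname{dist}(f''+W,\mathbb Z^d),\qquad\Phi(W)=\mathrm E_{f''}D(W)\in[0,\sqrt d/2].$$

As a function of $f''$, the distance $D(W)$ is periodic and 1-Lipschitz. A uniform point of the cube is a 1-Lipschitz image of a standard Gaussian vector. Gaussian concentration [3, Theorem 5.5] therefore gives

$$\mathrm E_{f''}\,e^{s(D(W)-\Phi(W))}\le e^{s^2/2}\qquad(s\in\mathbb R).$$

In particular, $\operatorname{Var}_{f''}D(W)\le1$. Translating $W$ does not change the distribution of $D(W)$. So if every point of a compact set $A$ is within $\rho$ of one of $N$ given points, the standard bound on a sub-Gaussian maximum yields

$$\Phi(W+A)\ge\Phi(W)-\rho-\sqrt{2\ln N}. \tag{6}$$

Define $k^*=k^*(m)$ as the least $k$ with $\mathrm E\,\Phi(W_k)\le d^{1/3}$.

**Lemma 5.** $k^*=\Theta(m^{1+q/2})$.

*Proof.* If $k\le cd^{1+q/2}$, Lemma 3 gives $\mathrm E\,\Phi(W_k)\ge0.9c\sqrt d$, which exceeds $d^{1/3}$ for large $d$. If $k\ge Cd^{1+q/2}$, apply Lemmas 2 and 4 with $R=3\sqrt d$. Then $z$ is covered, and hence $D(W_k)=0$, with probability $1-O(e^{-cd})$. □

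**Lemma 6.** *Let $\epsilon\in(0,1)$ be fixed. If $k\le(1-\epsilon)k^*$, then $z$ is missed w.h.p.*

*Proof.* Let $\delta_n=\Phi(W_{n-1})-\Phi(W_n)\ge0$. These increments sum to at most $\sqrt d/2$. So for large $m$ there is $n\in[(1-\epsilon)k^*,k^*)$ with

$$n\,\mathrm E\delta_n\le\sqrt d/\epsilon .$$

If ray $n$ does not hit $F$, then $\delta_n=0$. If it hits $F$ and $\|w^n\|\le d^3$, the segment $[0,w^n]$ is within distance 1 of $d^3+1$ points. Then (5) and (6) give $\delta_n\le C\sqrt{\ln d}$. By (4), the remaining case has probability at most $Cd^{-5q/2}$, and in that case $\delta_n^2\le d$.

The Efron–Stein inequality [3, Theorem 3.1] states that $\operatorname{Var}Z\le\sum_j\mathrm E(Z-Z_j)^2$ when $Z$ is a function of independent variables and $Z_j$ does not depend on the $j$th one. We obtain $Z_j$ by deleting ray $j$. Using Lemma 5,

$$\operatorname{Var}\Phi(W_n)\le n\,\mathrm E\delta_n^2\le C\sqrt{d\ln d}/\epsilon+Cn\,d^{1-5q/2}=O\big(\sqrt{d\ln d}\big).$$

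Hence $\operatorname{Var}D(W_n)\le1+\operatorname{Var}\Phi(W_n)=o(d^{2/3})$. On the other hand, $\mathrm ED(W_n)>d^{1/3}$ because $n<k^*$. By Chebyshev's inequality, $D(W_n)>0$ w.h.p. Since $V(z)\subseteq W_k\subseteq W_n$, the point $z$ is then missed. □

Call two configurations with the same $q$ *similar* if an affine bijection maps $F_1$ onto $F_2$ and $z_1$ to $z_2$. Every configuration is similar to itself. Write $v_i=v(F_i)$, and let $k_i^*$ be the value of $k^*$ for configuration $i$.

**Lemma 7.** *Let configurations 1 and 2 be similar, and let $\epsilon>0$ be fixed. If $k\,v_2\ge(1+\epsilon)k_1^*v_1$, then $z_2$ is covered w.h.p.*

*Proof.* Identify $(F_1,z_1)$ and $(F_2,z_2)$ with one pair $(F,z)$. Choose $\theta>1$ and $s_0>0$ with

$$\theta^{q+1}\exp\big((s_0\operatorname{diam}L_2)^2/2\big)\le1+\epsilon. \tag{7}$$

*Step 1: discard the rays with large coefficients.* Take $k_1^*$ rays in configuration 1. Let $W'$ be the set defined by those that hit $F$ and have $a_j\le s_0$. Except with probability $k_1^*e^{-d/2}$, all other rays that hit $F$ have $\|w^j\|\le M:=2\sqrt d/s_0$.

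A point in the convex hull of vectors of norm at most $M$ is within $M/\sqrt n$ of an average of $n$ of them, repetitions allowed. This follows by sampling [12]. Take $n=\lceil\sqrt d\rceil$, so that there are at most $(k_1^*+1)^n$ averages. By (5), (6) and Lemma 5,

$$\mathrm E\,\Phi(W')\le d^{1/3}+O\big(d^{1/4}\sqrt{\ln d}\big).$$

By Markov's inequality, $D(W')\le d^{2/5}$ w.h.p.

*Step 2: trade the extra rays for a dilation.* Let $\varphi$ be the standard Gaussian density on $\mathbb R^q$. On the event that ray $j$ hits $F$, the pair $(p^j,a_j)$ has density

$$v(F)\,q\,a^{q-1}\varphi\big(a(p-f')\big)$$

with respect to the product of the uniform probability measure on $F$ and $da$.

Replace $a_j$ by $a_j/\theta$ for the rays defining $W'$. This replaces $W'$ by $\theta W'$. Let $\mu_1$ be the expected counting measure of the modified pairs. It is supported on $a\le s_0$, and its density is at most $k_1^*v_1\theta^q q\,a^{q-1}\varphi(0)$. Let $\mu_2$ be the expected counting measure of the pairs among $k$ rays in configuration 2. By (7), $\mu_2\ge\theta\mu_1$.

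Accept each ray of configuration 2 that hits $F$ with probability $\theta\,d\mu_1/d\mu_2$. Given their number, the accepted pairs are independent and have the same law as the modified pairs. Both numbers of pairs are binomial, with means in the ratio $\theta>1$ and tending to infinity. So w.h.p. there are at least as many accepted pairs as modified ones. The vectors $(r^j)''$ and $f''$ are independent of the pairs. We may therefore couple the two instances so that they share $f''$ and w.h.p. the set $W_k$ of configuration 2 contains $\theta W'$.

*Step 3: return to $V(z)$.* Choose $\eta\in(0,1)$ with $\theta':=(1-\eta)\theta>1$. Since $k\ge cd^{1+q/2}$, Lemmas 2 and 4 apply with $R=c'\sqrt d$ for a small constant $c'>0$. So w.h.p. $F_\eta\times(f''+B(R))\subseteq\Pi_F$. In particular, $V(z)\supseteq B(R)$.

We claim that $V(z)\supseteq(1-\eta)W_k$. Let $w\in W_k$, and write

$$(z,w)=\sum_j\lambda_j(p^j,w^j)+\nu(p,0),\qquad p\in F,\quad \lambda\ge0,\quad\nu\ge0,\quad\nu+\sum_j\lambda_j=1.$$

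Give weight $(1-\eta)\lambda_j$ to $(p^j,w^j)$, weight $\nu$ to $(z+(1-\eta)(p-z),0)$, and the remaining weight to $(z,0)$. This convex combination equals $(z,(1-\eta)w)$. All of its points lie in $\Pi_F-(0,f'')$, which proves the claim.

Thus $V(z)$ contains both $\theta'W'$ and $B(R)$. By convexity,

$$V(z)\supseteq W'+(1-1/\theta')B(R).$$

For large $d$ we have $(1-1/\theta')R\ge d^{2/5}+2$. By Step 1, $f''+V(z)$ then contains a ball of radius 2 about an integer point, and Lemma 4 shows that $z$ is covered. □

Apply Lemma 7 in both directions and compare with Lemma 6. This shows that $k_1^*v_1/(k_2^*v_2)\to1$ for similar configurations. Choose one configuration in each similarity class, and let $\kappa_{F,z}(m)$ be its value of $k^*v(F)$. We arrive at the main result.

**Theorem 3.** *Fix a maximal integer-free polytope $L\subset\mathbb R^q$, a point $f'\in\operatorname{int}(L)$ and $\epsilon\in(0,1)$. Let*

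$$K(m)=\max_F\ \min_z\ \frac{\kappa_{F,z}(m)}{v(F)},$$

*where $F$ ranges over the facets of $L$ and $z$ over the integer points of $\operatorname{relint}(F)$. Then $K(m)=\Theta(m^{1+q/2})$, and*

*(a) if $k\le(1-\epsilon)K(m)$, then $C_L$ is dominated w.h.p.;*

*(b) if $k\ge(1+\epsilon)K(m)$, then $C_L$ is undominated w.h.p., and if $q=1$ it is facet-defining w.h.p.*

*Proof.* The order of $K(m)$ follows from Lemma 5.

(a) If $k<d$, then (1) almost surely has no solution, and every cut is dominated. Otherwise, w.h.p. a ray hits the relative interior of each facet. By Lemma 6, w.h.p. all integer points in the relative interior of a maximizing facet are missed. Lemma 1(a) applies.

(b) By Lemma 7, w.h.p. each facet has a covered integer point. Apply Lemma 1(b), and for $q=1$ apply Lemma 1(c). □

All configurations of $S$ are similar, and so are all configurations of $T$. The volumes $v(F)$ are $f_1$ and $1-f_1$ for $S$. For $T$ they are $f_1$, $f_2$ and $2-f_1-f_2$.

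**Corollary 1.** *There are sequences $\kappa_1(m)=\Theta(m^{3/2})$ and $\kappa_2(m)=\Theta(m^2)$, not depending on $f$, such that the thresholds of Theorem 3 for $C_S$ and $C_T$ are, respectively,*

$$\frac{\kappa_1(m)}{\min\{f_1,1-f_1\}}\qquad\text{and}\qquad\frac{\kappa_2(m)}{\min\{f_1,f_2,2-f_1-f_2\}}.$$

So the more fractional a row is, the fewer rays are needed for its Gomory cut to define a facet.

## 4 Total Probabilities

We now let $f$ be random as well. Write $v_{\min}$ for the denominator in Corollary 1 that belongs to the cut under consideration. In both cases $\Pr[v_{\min}\le s]\le3s$ for all $s>0$.

### 4.1 Many rows

The following bounds are not asymptotic.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all $m\ge3$ and $k\ge1$,*

$$c\min\Big\{1,\frac{m^{3/2}}k\Big\}\le\Pr[C_S\text{ is dominated}]\le\Pr[C_S\text{ is not facet-defining}]\le C\,\frac{m^{3/2}}k,$$

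$$c\min\Big\{1,\frac{m^2}k\Big\}\le\Pr[C_T\text{ is dominated}]\le C\,\frac{m^2}k.$$

*Proof.* We treat both cuts together, with $q=1$ or $q=2$. Note that $d\ge m/3$.

For the lower bounds, let $F$ be the facet on $x_1=0$, so that $v(F)=f_1$. Suppose that $f_1\le cd^{1+q/2}/k$. By Lemma 3, $\Pi_F$ has no integer point with conditional probability at least $9/10$. The first ray hits $F$ with conditional probability at least $1/6$. Indeed, this probability is $1/2$ for $S$, and the edge of $T$ subtends an angle of at least $\arctan2>\pi/3$. By Lemma 1(a), the cut is dominated with conditional probability at least $1/15$. Integrating over $f_1$ gives the lower bounds.

For the upper bounds, apply Lemma 2 with $R=3\sqrt d$ to the two endpoints of $S$, or to the six open half-edges of $T$. Suppose that $k\,v_{\min}\ge Cd^{1+q/2}$. By Lemma 4, each facet has a covered integer point, except with conditional probability $12\exp(-ck\,v_{\min}/d^{q/2})$. By Lemma 1, the probabilities in question are at most

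$$\Pr\big[v_{\min}<Cd^{1+q/2}/k\big]+12\,\mathrm E\exp\big(-ck\,v_{\min}/d^{q/2}\big)=O\big(d^{1+q/2}/k\big).\qquad\square$$

The sharp thresholds also determine the shape of the transition.

**Theorem 5.** *As $m\to\infty$, uniformly in $k\ge1$,*

$$\Pr[C_S\text{ is facet-defining}]=\max\{0,\,1-2\kappa_1(m)/k\}+o(1),$$

*and the same formula holds for $\Pr[C_S\text{ is undominated}]$. Moreover, $\Pr[C_T\text{ is undominated}]=G(\kappa_2(m)/k)+o(1)$, where*

$$G(s)=\begin{cases}(1-s)^2-s^2/2&0\le s\le1/2,\\ (2-3s)^2/2&1/2\le s\le2/3,\\ 0&s\ge2/3.\end{cases}$$

*Proof.* It suffices to consider subsequences along which $\kappa_q(m)/k$ tends to some $s\in[0,\infty]$. By Theorem 3 and Corollary 1, the conditional probability given $f'$ tends to 1 if $v_{\min}>s$, and to 0 if $v_{\min}<s$. By bounded convergence, the total probability tends to $\Pr[v_{\min}>s]$. This equals $\max\{0,1-2s\}$ for $S$ and $G(s)$ for $T$. Both functions are continuous. □

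### 4.2 Two rows

In the original model of [10], the constants can be computed.

**Theorem 6.** *Let $m=2$. As $k\to\infty$,*

$$\Pr[C_S\text{ is dominated}]\sim\frac{2\pi}{3k},\qquad\Pr[C_S\text{ is not facet-defining}]\sim\frac{2\pi}k,\qquad\Pr[C_T\text{ is dominated}]\sim\frac{10\pi}{3k}.$$

*Proof.* Suppose that a set of directions has conditional probability $\omega(f)\ge cf_1$, and that $\omega(f)\sim f_1/(2\pi h(f_2))$ as $f_1\to0$. Substitute $f_1=s/k$ and use dominated convergence. The probability that no ray lies in the set satisfies

$$k\,\mathrm E(1-\omega(f))^k\to2\pi\int_0^1h(u)\,du. \tag{8}$$

*The split.* Each $\Pi_F$ is an interval on the line $x_1=0$ or $x_1=1$. Except with exponentially small probability, both lines are hit above and below height $f_2$, and we assume this. Almost surely no endpoint of an interval is integral.

By Lemma 1, $C_S$ is dominated exactly when one of the intervals has no integer point. It is facet-defining when both have at least two. If an interval has only one integer point, the tight solutions satisfy a nontrivial linear equation, so the cut is not facet-defining.

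Let $(\alpha,\beta)$ be one of $(0,1)$, $(-1,1)$ and $(0,2)$. A ray hits the line $x_1=0$ at a height outside $(\alpha,\beta)$ with conditional probability

$$\omega(f)=\frac1{2\pi}\Big(\arctan\frac{f_1}{f_2-\alpha}+\arctan\frac{f_1}{\beta-f_2}\Big).$$

So (8) applies with $h(u)=(u-\alpha)(\beta-u)/(\beta-\alpha)$. The three limits are $\pi/3$, $2\pi/3$ and $2\pi/3$.

The interval on $x_1=0$ therefore has no integer point with probability asymptotic to $\pi/(3k)$. By inclusion–exclusion, it has at most one with probability asymptotic to $\pi/k$. The line $x_1=1$ is symmetric. One of the two lines is at distance at least $1/2$ from $f$, so both fail together with exponentially small probability. This gives the first two formulas.

*The triangle.* By Lemma 1 with $d=0$, almost surely $C_T$ is dominated exactly when some edge is hit in just one of its halves. The two half-edges at the origin subtend angles of at least $\pi/4$, so they escape being hit with exponentially small probability. Each half of the hypotenuse is hit by a given ray with conditional probability at least $c(2-f_1-f_2)$. These halves contribute $O(k^{-2})$.

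For the half-edge from $(0,1)$ to $(0,2)$,

$$\omega(f)=\frac1{2\pi}\Big(\arctan\frac{f_1}{1-f_2}-\arctan\frac{f_1}{2-f_2}\Big).$$

Here (8) applies with $h(u)=(1-u)(2-u)$, and the limit is $5\pi/3$. The half-edge from $(1,0)$ to $(2,0)$ is symmetric. The probability that neither is hit is at most $\mathrm Ee^{-ck\max\{f_1,f_2\}}=O(k^{-2})$. The total is asymptotic to $10\pi/(3k)$. □

With two rows and many rays, the triangle cut is thus dominated five times as often as the Gomory cut. For $m\ge3$ and $k\ge m^2$, Theorem 4 shows that this ratio has order $\sqrt m$.

## Appendices

### A Proof of Lemma 2

*Proof.* Let $g^1,\dots,g^N$ be independent standard Gaussian vectors in $\mathbb R^d$, with $N\ge100d$, and put

$$M=\min_{\|u\|=1}\sum_{j=1}^N(u\cdot g^j)_+ .$$

Each term has mean $1/\sqrt{2\pi}>0.39$. Let $\sigma_j$ be independent random signs. Symmetrization and the contraction principle [3, Chapter 11] give

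$$\mathrm EM\ge0.39N-2\,\mathrm E\Big\|\sum_j\sigma_jg^j\Big\|\ge0.39N-2\sqrt{Nd}\ge0.19N.$$

The function $M$ is $\sqrt N$-Lipschitz in $(g^1,\dots,g^N)$. By Gaussian concentration, $M\ge N/10$ with probability at least $1-e^{-N/250}$. In that case, every unit vector $u$ has $u\cdot g^j\ge1/10$ for some $j$.

Now consider the rays with $p^j\in E$ and $a_j\le1/(10R)$. By (3), their number $N$ is binomial with mean $\mu\ge ck\,v(E)/R^q$. If $C$ is large enough, then $\mu\ge200d$. By the Chernoff bound, $N\ge\mu/2$ with probability at least $1-e^{-\mu/8}$.

The vectors $g^j=(r^j)''$ are independent of this selection. So with probability at least $1-2e^{-\mu/500}$, every unit vector $u$ has $u\cdot w^j=u\cdot g^j/a_j\ge R$ for some selected $j$. This means that $H(E)\supseteq B(R)$. □

### B Proof of Lemma 3

*Proof.* Fix the rays, and let $j$ range over those with $p^j\in E$. Let $\rho=\beta\sqrt d$, where $\beta>0$ is chosen below, and put $\epsilon_j=\rho^2/\|tw^j\|^2$.

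We first cover $tH(E)$ by balls, using Maurey's method with unequal step sizes. Take a point $\sum_j\lambda_jtw^j$ with $\lambda\ge0$ and $\sum_j\lambda_j\le1$. Let $n_j$ be independent Poisson variables with means $\lambda_j/\epsilon_j$. The vector $\sum_j\epsilon_jn_jtw^j$ has the given point as its mean, and its mean squared deviation is at most $\rho^2$. Also, $\mathrm E\sum_j\epsilon_jn_j\le1$.

By Markov's inequality, with probability at least $1/4$ the deviation is at most $2\rho$ and $\sum_j\epsilon_jn_j\le2$. The number of nonnegative integer vectors $n$ with the latter property is at most

$$N:=e^{2d}\sum_ne^{-d\sum_j\epsilon_jn_j}=e^{2d}\prod_jY_j,\qquad Y_j=\big(1-e^{-d\epsilon_j}\big)^{-1}.$$

So $tH(E)$ is covered by at most $N$ balls of radius $2\rho$, and their centers do not depend on $f''$.

If $\operatorname{dist}(f''+tH(E),\mathbb Z^d)\le\rho$, then some center is within $3\rho$ of $\mathbb Z^d-f''$. For each center, this has probability at most

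$$\operatorname{vol}B(3\rho)\le\big(3\beta\sqrt{2\pi e}\big)^d\le(13\beta)^d.$$

Since $13e^2<100$ and $\min\{1,s\}\le s^{1/4}$, the conditional probability of the event given the rays is at most $(100\beta)^{d/4}\prod_jY_j^{1/4}$.

It remains to average over the rays. Put $\xi_j=\sqrt{d\epsilon_j}=\beta d/\|tw^j\|$ when $p^j\in E$. Put $\xi_j=\infty$ and $Y_j=1$ otherwise. By (4),

$$\Pr[\xi_j\le s]\le As^q,\qquad A=C\,v(E)\,t^q\beta^{-q}d^{-q/2},$$

where $C$ depends only on $q$. The function $h(s)=(1-e^{-s^2})^{-1/4}-1$ is decreasing, behaves like $s^{-1/2}$ near 0, and decays exponentially at infinity. Hence

$$\mathrm EY_j^{1/4}\le1+A\int_0^\infty h(s)\,q\,s^{q-1}ds\le e^{C'A},$$

with $C'=C'(q)$. By independence of the rays, the probability of the event is at most $(100\beta)^{d/4}e^{C'kA}$.

Choose $\beta$ with $(100\beta)^{1/4}=1/20$. Then choose $c\le\beta$ so small that $k\,v(E)\,t^q\le cd^{1+q/2}$ implies $e^{C'kA}\le2^d$. The bound becomes $10^{-d}$. □
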